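\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\IN}{\mathcal{I}_N}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning from General Survey Samples:\\
Thresholds for the Consistency of Reweighted Risk Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for classifiers trained on survey data are usually obtained by reweighting the empirical risk and assuming that the sampling design has a tractable dependence structure. This paper studies the converse question: if a design permits learning by some method, must some reweighting work too? We consider known, non-informative designs of fixed size $n$ with arbitrary dependence, and we measure risk on the finite population. A sequence of designs \emph{learns dimension $V$} if classes of possibly abstaining classifiers of VC dimension $V$ can be learnt from noise-free labels, by arbitrary rules, with vanishing worst-case error. If $V=n^{1-o(1)}$, we construct nonnegative weights, depending on the design alone, for which the weighted risk converges uniformly over every ordinary class of fixed VC dimension, whatever the labels. The exponent is sharp: for each $\varepsilon>0$, some equal-probability designs learn dimension $n^{1-\varepsilon}$, and yet every nonnegative reweighting fails on the two constant classifiers. If $V\geq n^{\alpha}$ for some $\alpha>0$, weights of both signs estimate all bounded means consistently, and so make risk minimization consistent over finite classes. This breaks down when $V$ is any fixed power of $\log n$: no method at all may then be able to estimate a proportion, or to select the better constant classifier. The two positive results establish consistency, not optimal rates.
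\end{abstract}

\section{Introduction}

When training data come from a survey, the standard correction is to weight each observation and minimize the weighted empirical risk. Cl\'emen\c{c}on, Bertail and Papa \cite{CBP} justified this approach for Horvitz--Thompson weights \cite{HT} when the design is rejective, negatively associated, or close in total variation to a rejective design. Limit theorems and further bounds can be found in \cite{BCC,BLR,HW,Comment,DCL}. These works give sufficient conditions on the design. For an arbitrary known design, \cite{CVV} computes nearly optimal weights for estimating a mean and asks which sampling processes allow estimation or learning at all; an obstruction to estimation is given in \cite{BC}. With independent data, noise-free learnability, agnostic learnability and uniform convergence coincide for ordinary binary classes, and the first two are equivalent much more generally \cite{HKLM}. The known separations \cite{SSSS,AHHM} come from the class, while the risk of each fixed predictor remains easy to estimate.

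Our aim is to find out how far reweighting can go. We make no assumption on the dependence structure. We assume only that noise-free problems of VC dimension $V$, with abstention allowed, can be solved by some rule, and we ask whether good weights must exist. For designs of size $n\to\infty$, the answer depends on $V$ as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Dimension learnt & Conclusion & \\
\midrule
$n^{1-o(1)}$ & nonnegative weights work over every fixed VC class & Theorem \ref{thm:pos}\\
$n^{1-\varepsilon}$ & all nonnegative weights may fail & Theorem \ref{thm:torus}\\
$n^{\alpha}$, $\alpha>0$ & signed weights work for means and finite classes & Theorem \ref{thm:signed}\\
$(\log n)^r$ & every estimator of a proportion may fail & Theorem \ref{thm:sphere}\\
\bottomrule
\end{tabular}
\end{center}
Thus weighted risk minimization applies to every design that learns almost as much as simple random sampling. It does not apply to every design that learns. In Theorem \ref{thm:sphere}, one can predict as well as the best member of any fixed VC class, in expectation and with noisy labels, without being able to tell which of the two constant classifiers is better.

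Section \ref{sec:back} sets out the framework. The results are stated in Section \ref{sec:main}, where the ideas borrowed from earlier work are also credited. Section \ref{sec:ex} describes the two designs behind the negative results. All proofs are in the Appendix.

\section{Background and Preliminaries}\label{sec:back}

We write $\I\{\cdot\}$ for indicators and $C$ for universal constants. The uniform law on $\IN=\{1,\dots,N\}$ is $\nu$, and $\bar y=N^{-1}\sum_iy_i$. Entropy and mutual information are denoted by $H(\cdot)$ and $I(\cdot\,;\cdot)$.

\subsection{Binary Classification in a Finite Population}

A \emph{population} is a fixed family $(X_i,Y_i)_{i\in\IN}$ in $\mathcal X\times\{\pm1\}$. The risk of a classifier $g$ is
\[
\widehat L_N(g)=\frac1N\sum_{i=1}^N\I\{g(X_i)\neq Y_i\}.
\]
A class is \emph{total} if its members take values in $\{\pm1\}$, and \emph{partial} if they may also abstain, as large-margin classifiers do \cite{AHHM}. In both cases, the VC dimension is the largest size of a set on which all sign patterns are realized. A population is \emph{noise-free} for $\G$ if some $g\in\G$ has $g(X_i)=Y_i$ for all $i$.

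We use three classical facts about a family $\mathcal F$ of binary vectors of VC dimension at most $d$, where $d\geq1$.
\begin{itemize}
\item[(F1)] There is a way to predict each coordinate from the others that makes at most $d$ mistakes in total on each member of $\mathcal F$ \cite{HLW}.
\item[(F2)] For independent random signs $\xi_i$, one has $\E\max_{f\in\mathcal F}|\sum_ic_i\xi_if_i|\leq C\sqrt d\,\|c\|_2$. By symmetrization, the expected uniform deviation of an i.i.d.\ sample of size $\tau$ is at most $C\sqrt{d/\tau}$ \cite{VW}.
\item[(F3)] The dual family has VC dimension less than $2^{d+1}$ \cite{Assouad}.
\end{itemize}

\subsection{Sampling Designs and Weighted Risks}

A \emph{design} of size $n$ is the law $R$ of a random $n$-element subset $S$ of $\IN$. It is known and does not vary with the population. We set $\pi_i=\P\{i\in S\}$ and call $R$ \emph{self-weighting} if all $\pi_i$ equal $n/N$. Throughout, $J\sim\nu$ is a test unit independent of $S$. Limits refer to sequences of designs with $n\to\infty$, the size $N\geq n$ being arbitrary.

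\medskip\noindent{\bf Weighted risks.} \emph{Design weights} are real numbers $w_i(S)$, $i\in S$, which may depend on $R$ but not on the population or the class. They define
\[
\overline L_w(g)=\sum_{i\in S}w_i(S)\,\I\{g(X_i)\neq Y_i\}.
\]
The Horvitz--Thompson risk corresponds to $w_i=1/(N\pi_i)$. We write $w_S(y)=\sum_{i\in S}w_i(S)y_i$ and, following \cite{CVV},
\[
\sigma^2(R)=\inf_w\ \max_{y\in[-1,1]^N}\E\big(w_S(y)-\bar y\big)^2 .
\]

\noindent{\bf General rules.} A \emph{rule} knows $R$ and $\G$, and observes $S$ and $(X_i,Y_i)_{i\in S}$. Given a unit $j$ and its covariate $X_j$, it outputs a possibly randomized prediction $\widehat Y_j\in\{\pm1\}$. It may use the identifier $j$ and need not select a member of $\G$. Set
\[
\mathcal E_V(R)=\sup_{\G}\ \inf_{\text{rules}}\ \sup_{\text{noise-free populations}}\P\{\widehat Y_J\neq Y_J\},
\]
where $\G$ ranges over partial classes of VC dimension at most $V$. For noisy labels, set
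\[
\mathcal A_V(R)=\sup_{\G}\ \inf_{\text{rules}}\ \sup_{\text{all populations}}\Big(\P\{\widehat Y_J\neq Y_J\}-\min_{g\in\G}\widehat L_N(g)\Big),
\]
where $\G$ ranges over total classes of VC dimension at most $V$.

\begin{definition}
A sequence of designs \emph{learns dimension} $V=V_n$ if $\mathcal E_V(R)\to0$.
\end{definition}

By (F1), simple random sampling learns every dimension $V=o(n)$. If $n=o(N)$, no design learns a dimension $V\gg n$: split the population into $\min(V,N)$ nearly equal blocks and give the blocks independent labels.

\section{Main Results}\label{sec:main}

\subsection{A Coupling Argument}

Our basic tool relates learning to the possibility of hiding the test unit among the sampled ones. For a finitely valued variable $\omega$ defined jointly with $(S,J)$, let $p_\omega$ be the law of $J$ given $\omega$, and let $I_\omega$ be its support.

\begin{proposition}\label{prop:hide}
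Let $R$ be a design of size $n$ and let $V\geq1$ be an integer.
\begin{itemize}
\item[(i)] If $\P\{I_\omega\not\subset S\cup\{J\}\}\leq\delta$ and $\E\max_jp_\omega(j)\leq\lambda$, then
\[
\mathcal E_V(R)\leq\delta+V\lambda,\qquad \mathcal A_V(R)\leq\delta+C\sqrt{V\lambda}.
\]
\item[(ii)] For any $k\in[1,n]$, there is an $\omega$ such that $I_\omega\subset S\cup\{J\}$ almost surely and
\[
\P\{p_\omega(J)>1/k\}\leq2\mathcal E_V(R)+k/(V+1).
\]
\end{itemize}
\end{proposition}

The ingredients are standard. Part (i) combines weighted exchangeability \cite{TBCR} with the predictors of \cite{HLW,Cover}. Part (ii) uses the minimax theorem and the secret-sharing scheme of \cite{BL}; secret sharing also serves as a lower-bound device in \cite{JAD}.

\begin{remark}{\sc (Negative association)}
If $R$ is negatively associated with all $\pi_j>0$, Strassen's theorem provides, given $J=j$, a set $\omega\subset S\cup\{j\}$ with law $R(\cdot\mid j\in S)$. Then $\P\{\omega=s,J=j\}=R(s)/(N\pi_j)$ for $j\in s$. Hence $\mathcal E_V(R)\leq\kappa_NV/n$, where $\kappa_N=(n/N)/\min_i\pi_i$. The negatively associated designs of \cite{CBP} thus satisfy the hypothesis of Theorem \ref{thm:pos} below whenever $\kappa_N=n^{o(1)}$.
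\end{remark}

\subsection{Risk Minimization with Nonnegative Weights}

\begin{theorem}\label{thm:pos}
Suppose that a sequence of designs learns dimension $V\geq n^{1-o(1)}$. Then there are nonnegative design weights such that, for every fixed $d$,
\[
\sup\ \E\sup_{g\in\G}\big|\overline L_w(g)-\widehat L_N(g)\big|\longrightarrow0,
\]
the outer supremum being over all populations and all total classes of VC dimension at most $d$. In particular, the expected excess risk of any minimizer of $\overline L_w$ over such a class tends to zero uniformly.
\end{theorem}

The weights are built from the coupling by repeated conditioning, an idea related to correlation rounding \cite{RT}. The next result shows that the exponent $1$ cannot be lowered.

\begin{theorem}\label{thm:torus}
For each $\varepsilon\in(0,1)$, there are $c_\varepsilon>0$ and a sequence of self-weighting designs such that, for all $V\geq1$,
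\[
\mathcal E_V(R)\leq V/n^{1-\varepsilon},\qquad \mathcal A_V(R)\leq C\sqrt{V/n^{1-\varepsilon}},
\]
and such that, for any nonnegative design weights:
\begin{itemize}
\item[(i)] $\max_{y\in[-1,1]^N}\E|w_S(y)-\bar y|\geq c_\varepsilon$;
\item[(ii)] if the weights never all vanish, minimizing $\overline L_w$ over the two constant classifiers gives an expected excess risk of at least $c_\varepsilon$ on some population.
\end{itemize}
\end{theorem}

\begin{remark}{\sc (Choice of the weights)}
Horvitz--Thompson weights do not suffice in Theorem \ref{thm:pos}. Draw $n/2$ units uniformly, and the other $n/2$ from one half of the population chosen by a fair coin. This design is self-weighting and learns every dimension $o(n)$, but its sample mean is inconsistent.
\end{remark}

\subsection{Extension to Signed Weights, and Its Limits}

Negative weights allow extrapolation from the sample. With them, any polynomial dimension is enough.

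\begin{theorem}\label{thm:signed}
If a sequence of designs learns dimension $V\geq n^\alpha$ for some fixed $\alpha>0$, then $\sigma(R)\to0$. Hence there are real design weights for which the expected excess risk of a minimizer of $\overline L_w$ tends to zero, uniformly over populations and over classes of any fixed finite cardinality.
\end{theorem}

The proof adapts the link between small-set expansion and the number of large eigenvalues found in \cite{ABS}. The theorem applies in particular to the designs of Theorem \ref{thm:torus}. Some growth condition on $V$ is necessary.

\begin{theorem}\label{thm:sphere}
Let $r\geq1$ be an integer and let $m\geq2$ be a power of two. There is a self-weighting design with $\log n\leq\log N\leq Cr^2m\log m$ such that, for all $V\geq1$,
\[
\mathcal E_V(R)\leq2V/m^r,\qquad \mathcal A_V(R)\leq C\sqrt{V/m^r},
\]
and such that:
\begin{itemize}
\item[(i)] every estimator of $\bar Y$ errs by at least $1/(12r)$ with probability at least $1/4$ on some population;
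\item[(ii)] every procedure that selects one of the two constant classifiers has excess risk at least $1/(12r)$ with probability at least $1/4$ on some population.
\end{itemize}
For fixed $r$ and $m\to\infty$, these designs learn dimension $(\log n)^{r-1}$.
\end{theorem}

The quantity $\mathcal A_V$ bounds the excess risk in expectation, as does Theorem 2 of \cite{CBP}. A general rule can have negative excess risk on some samples, so this is weaker than a bound in probability. The following result shows that Theorem \ref{thm:sphere} cannot be strengthened in that direction.

\begin{proposition}\label{prop:prob}
Let $n/N\to0$. Suppose that there are rules whose excess error
\[
Z=\frac1N\sum_j\I\{\widehat Y_j\neq Y_j\}-\frac{1-|\bar Y|}2
\]
over the better constant classifier satisfies $\sup_{\text{populations}}\P\{Z>\varepsilon\}\to0$ for every $\varepsilon>0$. Then $\sigma(R)\to0$.
\end{proposition}

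Under the designs of Theorem \ref{thm:sphere}, every VC class is therefore learnable in probability from noise-free labels, while the two constants are not learnable in probability from noisy ones.

\begin{remark}{\sc (Total classes)}
When $\log N=n^{o(1)}$, the hypotheses of Theorems \ref{thm:pos} and \ref{thm:signed} follow from a condition on total classes alone. Suppose that, uniformly over total classes of dimension $V\leq N$ and noise-free populations, the worst classifier that fits the sample has vanishing expected risk. A partial class of dimension $V'$ has a sample compression scheme of size $\widetilde O(V'\log n)$ \cite{AHHM}. On a fixed population, the possible error sets of this scheme, together with the empty set, number at most $\exp(V'(\log N)^{O(1)})$, and the one that is output misses $S$. Apply the assumption to their indicators, with constant labels. It follows that the designs learn dimension $V/(\log N)^{O(1)}$.
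\end{remark}

\section{Two Illustrative Designs}\label{sec:ex}

Both designs are uniform random translates of a fixed subset of a finite group. They are therefore self-weighting and of fixed size.

\medskip\noindent{\bf The torus design (Theorem \ref{thm:torus}).} Let $q$ be odd and identify $\IN$ with $\mathbb Z_q^m$. Let $d(u,j)\in\mathbb Z^m$ be the representative of $j-u$ with coordinates in $(-q/2,q/2)$. For uniform $j$, the mean of $\|d(u,j)\|^2$ is $\mu m$, where $\mu=(q^2-1)/12$. Draw $u$ uniformly and take
\[
S(u)=\big\{j:\ \big|\|d(u,j)\|^2-\mu m\big|>m/8\big\}.
\]
The pairs $(u,j)$ with $j\notin S(u)$ form a version of the dense graph of Alon, Moitra and Sudakov \cite{AMS}, which splits into large induced matchings. We use their midpoint argument, and each matching serves as a value of $\omega$.

\medskip\noindent{\bf The sphere design (Theorem \ref{thm:sphere}).} Set $D=rm$, $k=m^r$ and $q=1000Dk^3$, and identify $\IN$ with $\mathbb Z_q^D$. Draw $u$ uniformly and take
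\[
S(u)=\{j:\ j\text{ agrees with }u\text{ in exactly }m/2\text{ coordinates}\}.
\]
All sampled units are equally close to $u$. An effect attached to $u$ is therefore confounded with the population mean.

\section{Conclusion}

Among known fixed-size designs, the ability to learn noise-free partial classes of nearly linear dimension forces weighted risk minimization to be consistent, and the exponent is sharp for nonnegative weights. For signed weights and finite classes, polynomial dimension suffices and polylogarithmic dimension does not. We have not located the threshold between these last two regimes. Nor do we know whether Theorem \ref{thm:signed} extends to uniform convergence over VC classes. The proofs give neither sharp rates nor an efficient way to compute the weights.

\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:hide}}

(i) Given $S$ and the test unit $j$, the rule draws $\omega$ from its conditional law. Outside an event of probability $\delta$, it then knows all the covariates in $I_\omega$ and all the labels in $I_\omega\setminus\{j\}$. It is thus enough to study a rule that always has this information.

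In the noise-free case, apply (F1) to the sign patterns that $\G$ realizes on $I_\omega$ without abstaining. Given $\omega$, the error probability is at most $V\max_jp_\omega(j)$.

In the noisy case, write $p=p_\omega$, order $I_\omega$, and let $\Psi(y)=\max_{g\in\G}\sum_ip(i)g(X_i)y_i$. Flipping $y_i$ changes $\Psi$ by at most $2p(i)$. The martingale decomposition of $\Psi$ under uniform signs $\xi$ therefore reads
\[
\Psi(y)=\E\Psi(\xi)+\sum_ip(i)\,\theta_i(y_{<i})\,y_i,\qquad|\theta_i|\leq1 .
\]
At $j$, predict a sign with mean $\theta_j(Y_{<j})$. Given $\omega$, the error probability equals
\[
\min_{g\in\G}p\{i:g(X_i)\neq Y_i\}+\tfrac12\E\Psi(\xi).
\]
By (F2), the last term is at most $C\sqrt{V\max_jp(j)}$. Average over $\omega$, using $\E p_\omega=\nu$.

\smallskip
(ii) Suppose that each $(V+1)$-subset $K$ of $\IN$ is given a \emph{head} $h(K)\in K$. We claim that
\begin{equation}\label{eq:head}
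\P\{J\notin S\text{ and no }K\subset S\cup\{J\}\text{ has head }J\}\leq2\mathcal E_V(R).
\end{equation}
Consider all arrays of signs $(Y_i)$, $(b_{K,i})_{i\in K}$ such that $\prod_{i\in K}b_{K,i}=Y_{h(K)}$ for every $K$. Such an array defines a population with $X_i=(i,(b_{K,i})_{K\ni i})$. It also defines a partial classifier, which maps $X_i$ to $Y_i$ and abstains elsewhere. These classifiers have VC dimension at most $V$. Indeed, $V+1$ points on which one of them is defined have distinct indices, forming a set $K$, and they determine the label of $h(K)$.

Draw the array uniformly, and fix $(S,j)$ in the event of \eqref{eq:head}. Each $K$ with head $j$ contains some $i_K\notin S\cup\{j\}$. Flipping $Y_j$ and all these $b_{K,i_K}$ preserves the law of the array and everything the rule sees. The rule thus errs with probability $1/2$, which proves \eqref{eq:head}.

Now consider a zero-sum game. For each $(s,j)$ with $j\notin s$, the first player chooses a random set $I$ with $j\in I\subset s\cup\{j\}$. The second player chooses numbers $\phi(I,j)\in[0,1]$ with $\sum_{j\in I}\phi(I,j)\leq k$ for every $I$, and receives $\E[\phi(I,J)\I\{J\notin S\}]$. Given $\phi$, choose heads with $\phi(K,h(K))\leq k/(V+1)$, and answer with a set of head $J$ whenever one is available. By \eqref{eq:head}, the payoff is at most $2\mathcal E_V(R)+k/(V+1)$. By the minimax theorem, a single strategy $I$ achieves this bound against every $\phi$.

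Set $\omega=(I,0)$ if $J\notin S$, and $\omega=(S,1)$ otherwise. In the second case $p_\omega(J)=1/n\leq1/k$. The first case is handled by the admissible choice $\phi(I,j)=\I\{p_{(I,0)}(j)>1/k\}$. \qed

\subsection*{Proof of Theorem \ref{thm:pos}}

Take $\omega$ from Proposition \ref{prop:hide}(ii) with $k=\min(V,n)/\log n$, and fix an integer $\tau\geq1$. To any law $\mu$ on $\IN$, attach the following experiment.
\begin{enumerate}
\item Draw $S\sim R$ and $J\sim\mu$ independently. Draw $\omega$ given $(S,J)$ as in the coupling.
\item Let $p^\mu_\omega$ be the law of $J$ given $\omega$. Its support lies in $I_\omega\subset S\cup\{J\}$. Draw $T=(T_1,\dots,T_\tau)$ i.i.d.\ from $p^\mu_\omega$.
\item Form $\widetilde T$ by replacing each $T_l\notin S$ with a symbol $*$. Let $\mu'$ be the law of $J$ given $\widetilde T$.
\end{enumerate}
Note that $\E\mu'=\mu$. Let $\Delta(\mu)=\log(n+1)-H(J\mid\omega)\geq0$, computed in this experiment. For $\mu=\nu$, we have $H(J\mid\omega)=\E\log(1/p_\omega(J))\geq(1-o(1))\log k$. Therefore
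\begin{equation}\label{eq:def0}
\Delta(\nu)=o(\log n).
\end{equation}

\noindent{\it Step 1: the entropy deficit grows by a bounded factor.}
Given $(S,J)$, the map $T\mapsto\widetilde T$ is injective. Given $S$, each entry of $\widetilde T$ takes at most $n+1$ values. Since $S$ and $J$ are independent,
\[
I(J;\widetilde T)\leq I(J;\widetilde T\mid S)\leq\tau\log(n+1)-H(\widetilde T\mid S,J,\omega)=\tau\Delta(\mu).
\]
We have $H(J\mid\omega)=H(\mu)-I(J;\omega)$. The channel from $J$ to $\omega$ does not depend on $\mu$, so $I(J;\omega)$ is concave in $\mu$. Moreover, $\E H(\mu')=H(\mu)-I(J;\widetilde T)$. Hence
\begin{equation}\label{eq:growth}
\E\Delta(\mu')\leq\Delta(\mu)+I(J;\widetilde T)\leq(\tau+1)\Delta(\mu).
\end{equation}
A law $p$ on at most $n+1$ points satisfies $H(p)\leq\log2+(1-\max_jp(j))\log(n+1)$. It follows that
\begin{equation}\label{eq:miss}
\P\{T_1\notin S\}\leq\P\{T_1=J\}\leq\E\max_jp^\mu_\omega(j)\leq\frac{\Delta(\mu)+\log2}{\log(n+1)} .
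\end{equation}

\noindent{\it Step 2: $\mu'$ is close to a measure carried by $S$.}
Let $\mathcal C$ be the family of error sets $\{i:g(X_i)\neq Y_i\}$, $g\in\G$. It has VC dimension at most $d$. Let $\mathcal F=\{\pm\I_A:A\in\mathcal C\}$, and write $\|\rho\|=\max_{f\in\mathcal F}\rho(f)$ for a signed measure $\rho$. For a tuple $\mathbf t$, set $e_{\mathbf t}=\tau^{-1}\sum_{l:\,t_l\neq*}\delta_{t_l}$.

Let $f_{\mathbf t}\in\mathcal F$ attain $\|\mu'-e_{\mathbf t}\|$ on the event $\{\widetilde T=\mathbf t\}$, and choose it arbitrarily if that event is null. The function $\psi(\mathbf t,j)=f_{\mathbf t}(j)-e_{\mathbf t}(f_{\mathbf t})$ is bounded by $1$ in absolute value. Since $J$ and $T$ are independent given $\omega$, (F2) gives
\[
\E\psi(T,J)\leq\E\|p^\mu_\omega-e_T\|\leq C\sqrt{d/\tau}.
\]
Therefore
\begin{equation}\label{eq:close}
\E\|\mu'-e_{\widetilde T}\|=\E\psi(\widetilde T,J)\leq C\sqrt{d/\tau}+2\tau\,\P\{T_1\notin S\}.
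\end{equation}

\noindent{\it Step 3: construction of the weights.}
Start from $\mu_0=\nu$. For $t=1,\dots,\tau$, run the experiment for $\mu_{t-1}$ with fresh randomness. Denote the resulting $S$, $e_{\widetilde T}$ and $\mu'$ by $S_t$, $e_t$ and $\mu_t$. The samples $S_1,\dots,S_\tau$ are i.i.d.\ with law $R$, and $(\mu_t)$ is a martingale for the filtration generated by the experiments. Define
\[
w_s=\frac1\tau\sum_{t=1}^\tau\E[e_t\mid S_t=s].
\]
This is a nonnegative measure on $s$, and it does not depend on $\mathcal C$. By \eqref{eq:growth}--\eqref{eq:close}, for every $t$,
\[
\E\|\mu_t-e_t\|\leq\eta:=C\sqrt{d/\tau}+2\tau\,\frac{(\tau+1)^\tau\Delta(\nu)+\log2}{\log(n+1)} .
\]

Let $f_s\in\mathcal F$ attain $\|w_s-\nu\|$, and set $\bar f=\E f_S$. The martingale property gives $\E\mu_t(f_{S_t})=\E\mu_\tau(f_{S_t})$ and $\nu(\bar f)=\E\mu_\tau(\bar f)$. Consequently,
\begin{align*}
\E\|w_S-\nu\|&=\frac1\tau\sum_t\E\,e_t(f_{S_t})-\nu(\bar f)
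\leq\eta+\E\,\mu_\tau\Big(\frac1\tau\sum_tf_{S_t}-\bar f\Big)\\
&\leq\eta+\E\max_{j\in\IN}\Big|\frac1\tau\sum_tf_{S_t}(j)-\bar f(j)\Big| .
\end{align*}
The last term is the uniform deviation of the i.i.d.\ sample $(S_t)$ over a class indexed by the units. After symmetrization, the signs of the $f_{S_t}$ are absorbed. By (F2) and (F3), this term is at most $C\sqrt{2^d/\tau}$. By \eqref{eq:def0}, we may let $\tau\to\infty$ slowly enough, independently of $d$, for the whole bound to vanish. \qed

\subsection*{Proof of Theorem \ref{thm:torus}}

Fix an odd $q\geq20^{1/\varepsilon}$ and let $m\to\infty$ in the torus design.

\smallskip\noindent{\it Learning.}
The number of $z\in\mathbb Z^m$ with $\|z\|^2\leq m$ is at most $(e\sum_{t\in\mathbb Z}e^{-t^2})^m<5^m$. A greedy colouring of $\mathbb Z^m$ with $5^m$ colours thus ensures that distinct points of one colour are at squared distance greater than $m$.

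For a pair $(u,j)$ with $j\notin S(u)$, write $d=d(u,j)$. Define the \emph{type} of the pair to consist of the point $u+\lfloor d/2\rfloor\in\mathbb Z_q^m$, the parities of the coordinates of $d$, the colour of $d$, and the integer $\|d\|^2$. There are at most $N\,10^m(m/4+1)$ types.

Two distinct pairs $(u,j)$ and $(u',j')$ of the same type have $d\neq d'$ and $d(u,j')=(d+d')/2$. By the parallelogram identity,
\[
\|d(u,j')\|^2=\|d\|^2-\tfrac14\|d-d'\|^2<\mu m+\frac m8-\frac m4 .
\]
Thus $j'\in S(u)$, and in particular $j'\neq j$.

Let $\omega$ be the type of $(u,J)$ if $J\notin S(u)$, and let $\omega=u$ otherwise. Then $I_\omega\subset S\cup\{J\}$, and each value of $(\omega,J)$ has probability $N^{-2}$. Hence
\[
\E\max_jp_\omega(j)\leq\frac{10^m(m/4+1)+1}{N}\leq(20/q)^m\leq N^{-(1-\varepsilon)}\leq n^{-(1-\varepsilon)} .
\]
The left-hand side is at least $1/(n+1)$, so $n\to\infty$. Proposition \ref{prop:hide}(i) gives both upper bounds.

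\smallskip\noindent{\it Proof of (i).}
Let $\eta=\max_y\E|w_S(y)-\bar y|$. For $t\in\mathbb Z_q$, represented in $(-q/2,q/2)$, set $\psi(t)=t^2-\mu$, so that $|\psi|\leq q^2$. Let
\[
h_u(j)=\Big(\frac{\|d(u,j)\|^2}m-\mu\Big)^2=\frac1{m^2}\sum_{l,l'}\psi(j_l-u_l)\,\psi(j_{l'}-u_{l'}).
\]
As $u$ varies, each summand ranges over at most $q^2$ fixed functions of $j$, all bounded by $q^4$. Hence $\E|w_S(h_u)-\bar h_u|\leq q^6\eta$.

On the other hand, $\bar h_u\leq q^4/m$, while $h_u\geq1/64$ on $S(u)$. The weights are nonnegative and $\E w_S(\mathbf 1)\geq1-\eta$. We obtain
\[
(1-\eta)/64\leq q^4/m+q^6\eta .
\]
For $m\geq128q^4$, this gives $\eta\geq\eta_0:=1/(256q^6)$.

\smallskip\noindent{\it Proof of (ii).}
Normalize the weights to sum to $1$, which does not change the minimizer, and set $b=\eta_0/4$. By (i), after a change of sign if needed, some $y\in[-1,1]^N$ has $\E(w_S(y)-\bar y)_+\geq2b$. Draw independent labels with $\E Y_i=(y_i-\bar y-b)/3$. Since $|w_S(Y)|\leq1$, Jensen's inequality gives
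\[
\P\{w_S(Y)>0\}\geq\E\,w_S(Y)_+\geq\tfrac13\E(w_S(y)-\bar y-b)_+\geq b/3 .
\]
On this event the minimizer is the constant $+1$. But $\bar Y\leq-b/6$ with probability $1-O(1/(b^2N))$, and then the constant $+1$ has excess risk $|\bar Y|$. For large $m$, some fixed labelling therefore yields an expected excess risk of at least $b^2/36$. \qed

\subsection*{Two linear-algebra lemmas}

The first lemma is the dual description of optimal weights, in the spirit of \cite{CVV}.

\begin{lemma}\label{lem:dual}
There are vectors $v_i$ and $a_s$ in the unit ball of a Euclidean space such that $\ip{a_s}{v_i}=0$ for $i\in s$, and $\E\ip{a_S}{v_J}=\sigma^2(R)$.
\end{lemma}

\begin{proof}
By convexity and the minimax theorem, $\sigma^2(R)$ is the smallest Bayes risk of design weights under some prior on $\{\pm1\}^N$. Let $v_i$ be the coordinate $y_i$, viewed in $L^2$ of this prior, and let $\bar v=\E v_J$. Let $a_s$ be the component of $\bar v$ orthogonal to the span of $\{v_i:i\in s\}$. The smallest Bayes risk is $\E\|a_S\|^2=\E\ip{a_S}{\bar v}$.
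\end{proof}

\begin{lemma}\label{lem:trace}
Let $(a,b,v)$ be finitely valued random vectors, with $a$ in a fixed subspace of dimension $d$. Suppose that $\|v\|\leq1$, $\ip av\geq2\theta$ and $\|b\|\leq\theta$ almost surely. If $v'$ is a copy of $v$ independent of $(a,b,v)$, then $\E\ip{a+b}{v'}^2\geq\theta^2/d$.
\end{lemma}

\begin{proof}
On $L^2$ of the underlying probability space, let $A$ and $B$ be the operators with kernels $\ip{a(x)}{v(x')}$ and $\ip{b(x)}{v(x')}$. Then $A$ has rank at most $d$ and trace at least $2\theta$. The nuclear norm of $B$ is at most $(\E\|b\|^2\,\E\|v\|^2)^{1/2}\leq\theta$. If $\Pi$ is the orthogonal projection on the range of $A$, then
\[
\theta\leq\operatorname{tr}\big(\Pi(A+B)\big)\leq\sqrt d\,\|A+B\|_{HS}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm:signed}}

We may assume that $\alpha\leq1$. Suppose that $\sigma^2(R)\geq c>0$ along a subsequence. Take $a_s$ and $v_i$ from Lemma \ref{lem:dual}, and take $\omega$ from Proposition \ref{prop:hide}(ii) with $k=n^{\alpha/2}$. Then $\P\{p_\omega(J)>1/k\}\to0$. Let $(S',J')$ be a copy of $(S,J)$ that is conditionally independent of it given $\omega$. Note that
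\begin{equation}\label{eq:in}
J'\in S\cup\{J\}\quad\text{almost surely}.
\end{equation}
All estimates below are for large $n$.

\smallskip\noindent{\it Step 1: a gap in the spectrum.}
To any $\beta\in(0,1]$, associate $\varepsilon=\beta/100$, the least integer $t$ with $(1-\varepsilon/2)^t\leq\varepsilon/5$, and $\beta'=\varepsilon/(8t+8)$. Starting from $\beta=\alpha$, iterate the map $\beta\mapsto\beta'$ to obtain $M=\lceil512/c^3\rceil$ disjoint intervals $(n^{-\beta},n^{-\beta'}]$.

The operator $\E[a_Sa_S^T]$ has trace at most $1$. Its eigenvalues in one of these intervals therefore sum to at most $1/M$. Passing to a subsequence, we fix the corresponding $\beta,\varepsilon,t,\beta'$.

Write $a_s=a_s^1+a_s^2+a_s^3$, splitting along the eigenvalues above, inside and below this interval. The vectors $a^1_s$ lie in a space of dimension at most $n^{\beta'}$, and
\begin{equation}\label{eq:split}
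\E\|a^2_S\|^2\leq1/M,\qquad\E\ip{a^3_S}{z}^2\leq n^{-\beta}\quad\text{whenever }\|z\|\leq1 .
\end{equation}
Since $S$ and $J$ are independent, $\E\ip{a^1_S}{v_J}\geq c-M^{-1/2}-n^{-\beta/2}\geq7c/8-o(1)$. Define
\[
F=\Big\{\ip{a_S^1}{v_J}\geq\frac c4,\quad\|a_S^2\|\leq\frac c8,\quad p_\omega(J)\leq\frac1k,\quad\pi_J\leq\frac{n^2}N\Big\}.
\]
The first condition holds with probability at least $5c/8-o(1)$. The other three fail with probabilities at most $c/8$, $o(1)$ and $1/n$. Hence $\P(F)\geq c/2-o(1)$. Let $F'$ be the same event for $(\omega,S',J')$.

\smallskip\noindent{\it Step 2: a change of measure.}
On $L^2(\nu)$, define symmetric operators $L$ and $D$ by
\begin{align*}
\ip f{Lg}&=\E\big[\I_F\I_{F'}f(J)g(J')\,\I\{J\neq J'\}\big],\\
\ip f{Dg}&=\E\big[\I_F\I_{F'}f(J)g(J')\,\I\{J=J'\}\big].
\end{align*}
By conditional independence,
\begin{equation}\label{eq:square}
\ip f{(L+D)f}=\E\big[\E[\I_Ff(J)\mid\omega]^2\big].
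\end{equation}
The operator $D$ is diagonal, with entries in $[0,1/k]$. The kernel $\ell$ of $L$ with respect to $\nu\otimes\nu$ satisfies $0\leq\ell\leq n^2$. Indeed, for $i\neq j$, \eqref{eq:in} gives
\[
\P\{J=i,J'=j\}\leq\P\{J=i,\,j\in S\}=\pi_j/N,
\]
and $F'$ requires $\pi_j\leq n^2/N$.

Let $p=2-\varepsilon$. Let $f\geq0$ maximize $\ip f{Lf}$ subject to $\|f\|_p=1$, and call the maximum $\Lambda$. Testing with constants gives $\Lambda\geq\P(F)^2-1/k\geq c^2/5$. The first-order condition is $Lf=\Lambda f^{p-1}$ on $\{f>0\}$. It implies $\|f\|_\infty\leq(n^2/\Lambda)^{1/(p-1)}\leq n^3$. Setting $\gamma=n^{-4\beta'}$, we obtain
\begin{equation}\label{eq:diag}
\|f\|_2^2\leq\|f\|_\infty^{\varepsilon}\leq n^{3\varepsilon},\qquad\|f\|_2^2/k\leq n^{-47\varepsilon}\leq\Lambda\gamma .
\end{equation}
Let $\widetilde\nu=f^p\nu$, and define $Kg=L(fg)/(\Lambda f^{p-1})$ on $\{f>0\}$. Then $K$ is a self-adjoint Markov operator on $L^2(\widetilde\nu)$, and $\ip g{Kh}_{\widetilde\nu}=\ip{fg}{L(fh)}/\Lambda$.

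\smallskip\noindent{\it Step 3: $K$ has few large eigenvalues.}
In this step, norms refer to $\widetilde\nu$. By the maximality of $f$, we have $\ip g{Kg}\leq\|g\|_p^2$ for $g\geq0$. Apply this to the sum of two normalized nonnegative functions. This gives $\ip g{Kh}\leq2\|g\|_p\|h\|_p$ for all $g,h\geq0$.

Let $h$ be a probability density. As $K$ contracts $L^p$, H\"older's inequality yields
\[
\|Kh\|_2^2\leq2\|Kh\|_p\|h\|_p\leq2\|h\|_p^2\leq2\big(\|h\|_2^2\big)^{1-\varepsilon/2}.
\]
The kernel of $K$ with respect to $\widetilde\nu\otimes\widetilde\nu$ is $\ell(i,j)/\big(\Lambda(f(i)f(j))^{p-1}\big)$. Thus
\[
\|K\|_{HS}^2\leq\frac{n^4}{\Lambda^2}\Big(\int f^{2-p}d\nu\Big)^2\leq n^5 .
\]
Each row of this kernel is a probability density. Apply the preceding inequality $t$ times to each row, and average over the rows using Jensen's inequality:
\[
\|K^{t+1}\|_{HS}^2\leq2^tn^{5(1-\varepsilon/2)^t}\leq2^tn^\varepsilon .
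\]
Let $g_1,\dots,g_r$ be an orthonormal basis of the eigenspaces of $K$ with eigenvalues above $\gamma$. Then
\begin{equation}\label{eq:rank}
r\leq2^tn^\varepsilon\gamma^{-2t-2}=2^tn^{2\varepsilon}.
\end{equation}

\noindent{\it Step 4: a contradiction.}
We bound from both sides the quantity
\[
Q=\E\big[\I_F\I_{F'}f(J)f(J')\,\ip{a_S^3}{v_{J'}}^2\big].
\]
Given $\omega$, apply Lemma \ref{lem:trace} to $(a^1_S,a^2_S,v_J)$, under the conditional law reweighted by $\I_Ff(J)$. Averaging over $\omega$ and using \eqref{eq:square}, we get
\[
\E\big[\I_F\I_{F'}f(J)f(J')\ip{a^1_S+a^2_S}{v_{J'}}^2\big]\geq(c/8)^2n^{-\beta'}\Lambda .
\]
If $J'\neq J$, then $J'\in S$, so $\ip{a^1_S+a^2_S}{v_{J'}}=-\ip{a^3_S}{v_{J'}}$. The event $\{J'=J\}$ contributes at most $\Lambda\gamma$, by \eqref{eq:diag}. Hence
\begin{equation}\label{eq:low}
Q\geq(c/8)^2n^{-\beta'}\Lambda-\Lambda\gamma .
\end{equation}

For the upper bound, set $U_s=a^3_s\otimes a^3_s$ and $W_j=v_j\otimes v_j$. Let $\Pi$ be the orthogonal projection on the span of the $r$ vectors $\int g_lW\,d\widetilde\nu$. Split $Q=Q_1+Q_2$ according to
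\[
\ip{a^3_S}{v_{J'}}^2=\ip{\Pi U_S}{W_{J'}}+\ip{U_S}{\Pi^\perp W_{J'}} .
\]

If $S''$ is an independent copy of $S$, then $\|\E[U_SU_S^T]\|_{HS}^2=\E\ip{a^3_S}{a^3_{S''}}^4\leq n^{-\beta}$ by \eqref{eq:split}. So $\E\|\Pi U_S\|^2\leq rn^{-\beta/2}$. The Cauchy--Schwarz inequality, the independence of $S$ and $J$, \eqref{eq:diag} and \eqref{eq:rank} give
\[
Q_1\leq\E\big[f(J')f(J)\|\Pi U_S\|\big]\leq\|f\|_{L^2(\nu)}^2\sqrt r\,n^{-\beta/4}\leq2^{t/2}n^{-21\varepsilon}.
\]

Each coordinate of $\Pi^\perp W$ is orthogonal to $g_1,\dots,g_r$ in $L^2(\widetilde\nu)$, and $\|\Pi^\perp W_j\|\leq1$. Apply \eqref{eq:square} to each coordinate of $f\,\Pi^\perp W$ and sum. With \eqref{eq:diag}, this gives
\[
\E\big\|\E[\I_Ff(J)\Pi^\perp W_J\mid\omega]\big\|^2\leq\Lambda\gamma+\|f\|_{L^2(\nu)}^2/k\leq2\Lambda\gamma .
\]
Since $\|U_S\|\leq1$, we also have
\[
\E\big\|\E[\I_Ff(J)U_S\mid\omega]\big\|^2\leq\ip f{(L+D)f}\leq2\Lambda .
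\]
Conditional independence then gives $Q_2\leq2\Lambda\sqrt\gamma$. Comparing with \eqref{eq:low},
\[
(c/8)^2n^{-\beta'}\leq n^{-4\beta'}+2n^{-2\beta'}+2^{t/2}n^{-21\varepsilon}/\Lambda .
\]
This is false for large $n$, because $\Lambda\geq c^2/5$ and $\beta'<\varepsilon$. So $\sigma(R)\to0$. The assertion on finite classes follows by summing the estimation errors over the class. \qed

\subsection*{Proof of Theorem \ref{thm:sphere}}

In the sphere design, $\log N=rm\log(1000\,r\,m^{3r+1})\leq Cr^2m\log m$.

\smallskip\noindent{\it Learning.}
Let $\Gamma$ be a vector space of size $m$ over $\mathbb F_2$, with its standard bilinear form. Index the $D$ coordinates by $(t,l)\in\{1,\dots,r\}\times\Gamma$. Let $\omega$ be an array of independent uniform elements $\omega(t,l,c,e)$ of $\mathbb Z_q$, where $c\in\Gamma^{t-1}$ and $e\in\mathbb F_2$. For $b=(b_1,\dots,b_r)\in\Gamma^r$, define $j_b,u_b\in\mathbb Z_q^D$ by
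\[
j_b(t,l)=\omega(t,l,b_{<t},\,l\cdot b_t),\qquad u_b(t,l)=\omega(t,l,b_{<t},\,1+l\cdot b_t).
\]
For each $b$, these two strings use $2D$ different entries of $\omega$, so they are independent and uniform. Draw $b$ uniformly and independently of $\omega$, and set $(S,J)=(S(u_b),j_b)$. This pair has the required law.

For a given $(t,l)$, the array has at most $k$ entries. Outside an event of probability $\delta\leq Dk^2/q=1/(1000k)$, these entries are distinct for every $(t,l)$. In that case, $u_b(t,l)=j_{b'}(t,l)$ if and only if
\[
b_{<t}=b'_{<t}\quad\text{and}\quad l\cdot(b_t+b'_t)=1 .
\]
If $b'=b$, this never happens. If $b'\neq b$, it happens only at the first $t$ with $b_t\neq b'_t$, and for exactly $m/2$ values of $l$. Hence $j_{b'}\in S(u_b)$ if and only if $b'\neq b$. The $k$ units $j_{b'}$ are then distinct, $p_\omega$ is uniform on them, and $I_\omega\subset S\cup\{J\}$. Proposition \ref{prop:hide}(i) applies with $\lambda=1/k+\delta$.

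\smallskip\noindent{\it Proof of (i) and (ii).}
Fix the covariates and let $\rho=1/(2r)$. Let the $G_{l,z}$, for $l\leq D$ and $z\in\mathbb Z_q$, be independent standard normal variables. Let $\theta=\pm\rho/2$ with equal probabilities, and set
\[
Y_j=\operatorname{sign}\Big(\theta+D^{-1/2}\sum_{l=1}^DG_{l,j(l)}\Big).
\]
Given $u$, add $D^{-1/2}$ to each of the $D$ variables $G_{l,u(l)}$. This shift has Euclidean norm $1$, and it raises the argument of the sign by exactly $\rho$ for every $j\in S(u)$. Let $\Phi$ be the normal distribution function. The laws of the sample under the two values of $\theta$ are thus within total variation $2\Phi(1/2)-1<0.39$. So any guess of the sign of $\theta$ is wrong with probability at least $0.3$.

Given $\theta$, the mean of $\bar Y$ is $2\Phi(\theta)-1$, which is at least $\rho/3$ in absolute value. Two units that agree in no coordinate have independent labels, so the variance of $\bar Y$ is at most $D/q$. By Chebyshev's inequality, $\bar Y$ has the sign of $\theta$ and $|\bar Y|\geq\rho/6$, except with probability $144r^2/(1000k^3)<0.02$.

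With probability at least $1/4$, the guess therefore differs from the sign of $\bar Y$ while $|\bar Y|\geq1/(12r)$. The same is then true for some fixed labelling. Apply this to the sign of an estimator to get (i), and to the selected constant to get (ii). \qed

\subsection*{Proof of Proposition \ref{prop:prob}}

Suppose that $\sigma^2(R)\geq c>0$ along a subsequence, with $n/N\leq c/4$. Take $a_s$ and $v_i$ from Lemma \ref{lem:dual}, a standard normal vector $G$, and $t=8/c$. For $\theta\in\{0,\pm1\}$, let $\P_\theta$ be the law under which, given $(S,G)$, the labels are independent with means
\[
\ip G{v_i}/t+\theta\ip{a_S}{v_i},\quad\text{clipped to }[-1,1].
\]
Each mean is within $|\ip G{v_i}|/t$ of $\theta\ip{a_S}{v_i}$. Hence $\E_{\pm1}|\bar Y|\geq c-1/t$.

Since $\ip{a_S}{v_i}=0$ on $S$, the joint law of $(S,G)$ and the predictions does not depend on $\theta$. Separating the cases $J\in S$ and $J\notin S$ gives
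\[
\tfrac12(\E_{1}+\E_{-1})[\widehat Y_JY_J]\leq n/N+1/t .
\]
Now $2Z=|\bar Y|-N^{-1}\sum_j\widehat Y_jY_j$. So $\E_\theta Z\geq c/4$ for one of the values $\theta=\pm1$. As $Z\leq1$, it follows that $\P_\theta\{Z>c/8\}\geq c/8$.

The law $\P_\theta$ arises from $\P_0$ by shifting $G$ by $\theta ta_S$, and the likelihood ratio of this shift has second moment at most $e^{t^2}$. By the Cauchy--Schwarz inequality,
\[
\P_0\{Z>c/8\}\geq e^{-t^2}c^2/64 .
\]
Under $\P_0$ the labels are independent of $S$, so this contradicts the hypothesis. \qed

\end{document}
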